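# Doubly logarithmic Newton iteration bounds for the continuous quadratic knapsack problem with a random right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton method of Cominetti, Mascarenhas and Silva solves the continuous quadratic knapsack problem in $O(n)$ iterations and $O(n^2)$ arithmetic operations. We give a deterministic interval Newton method that needs at most $2\log_2 n+4$ iterations and $O(n)$ operations on every instance. If the right-hand side is random with bounded density, all other data being arbitrary, the expected number of iterations is $\log_2\log_2 n+O(\log(2+K))$, where $K$ is an explicit condition number. Median search takes about $\log_2 n$ iterations. For $K\le n$ our expected bound has optimal order among methods that learn the weights only through boundedly many first-order evaluations per iteration. For single bounds, the original method satisfies a bound of the same form without any modification.

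**Keywords:** continuous quadratic knapsack, simplex projections, interval Newton method, smoothed analysis

**Mathematics Subject Classification:** 65K05, 90C20, 68Q25

## 1 Introduction

This paper concerns the number of iterations needed to solve the *continuous quadratic knapsack problem*

$$\min_x\ \tfrac12 x'Dx-a'x\quad\text{s.t.}\quad b'x=r,\quad l\le x\le u. \tag{1}$$

Here $x\in\mathbb R^n$ with $n\ge2$, $D=\operatorname{diag}(d)$ with $d>0$, every $b_i$ is nonzero, and the bounds $l<u$ may be infinite. The problem arises in resource allocation and as the projection step of first-order methods [1, 9]. We assume exact arithmetic. Logarithms are binary, and $\log^+=\max\{0,\log\}$.

Duality turns (1) into a monotone piecewise linear equation in one unknown. Median search solves it in $O(n)$ operations and about $\log n$ iterations [4, 5, 12, 17]. Cominetti, Mascarenhas and Silva [6] proved that Newton's method stops within $n+1$ iterations for single bounds, and within $4n+1$ iterations in general when a secant safeguard is added. Both bounds give $O(n^2)$ operations. Yet in their random tests, where $r$ is uniform over its feasible range, Newton's method averages five or six iterations and median search seventeen to twenty-two.

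We show that randomness in the single number $r$ is enough to create an exponential gap between the two approaches. Let $W=\sum_i b_i^2/d_i$, let $\Delta$ be the distance between the extreme breakpoints of the equation, and suppose that $r$ has density at most $1/\sigma$. Put

$$K=W\Delta/\sigma .$$

Our main result, Theorem 4.1, gives a method that takes at most $2\log n+4$ iterations and $O(n)$ operations for every $r$, and at most

$$\log\log n+2\log^+K+17$$

iterations in expectation. The worst-case part matches the order of median search, and the expected bound is the improvement over it. No assumption is made on $a,b,d,l,u$. In the three standard test classes of [6], $K=O(1)$.

We prove three further results.

- For single bounds, the unmodified method of [6] takes $\log\log n+O(1+\log^+K)$ expected iterations, provided $\Delta$ is enlarged to cover the starting point and the possible solutions. On feasible integer data bounded by $U$, it takes $O(\log(nU))$ iterations for every $r$.
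- For the projection of any point onto a simplex whose radius is uniform on an interval $[\rho,2\rho]$, an expected $O(\log\log n)$ evaluations suffice, with no condition number.
- In a first-order evaluation model, the term $\log\log n$ is necessary, including its coefficient $1$. So is a term of order $\log K$ when $K\le n$.

Section 2 recalls the dual equation and shows that most right-hand sides are well conditioned. Section 3 treats single bounds, and Section 4 the general case. Section 5 proves the lower bounds, and Section 6 discusses related work.

## 2 A dual reformulation

Let $x(\lambda)=\operatorname{mid}(l,D^{-1}(b\lambda+a),u)$, where $\operatorname{mid}$ is the componentwise median. By the KKT conditions [6, Section 2], problem (1) is feasible exactly when

$$\varphi(\lambda):=b'x(\lambda)=r \tag{2}$$

has a solution $\lambda^*$, and then $x(\lambda^*)$ is optimal. We write $f=\varphi-r$.

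The term $b_ix_i(\lambda)$ has slope $w_i=b_i^2/d_i$, its *weight*, on one interval and is constant on either side of it. List the finite endpoints of these intervals, with multiplicity, as the *breakpoints* $z_1,\dots,z_m$, where $m\le2n$. Set $c_j=w_i$ at a left endpoint and $c_j=-w_i$ at a right endpoint. Then

$$\varphi(\lambda)=A+B\lambda+\sum_{j=1}^m c_j(\lambda-z_j)_+ \tag{3}$$

for constants $A,B$, and all slopes of $\varphi$ lie in $[0,W]$. The breakpoints cut the line into closed intervals called *pieces*.

For a compact interval $X$ of length $|X|$, let

$$N(X)=\#\{j:z_j\in X\},\qquad V(X)=\sum_{z_j\in X}|c_j| .$$

Any two one-sided derivatives of $\varphi$ at points of $X$ differ by at most $V(X)$.

The next lemma shows that, for most $r$, the function $\varphi$ behaves at every scale around the solution as if its derivative were Lipschitz.

**Lemma 2.1** *Let $\varepsilon>0$ and $t=8W/\varepsilon$. There is a set $E_\varepsilon\subset\mathbb R$ of measure at most $\varepsilon$, depending only on $\varepsilon$ and the data other than $r$, with the following property. For every feasible $r\notin E_\varepsilon$, equation (2) has a unique solution $\lambda^*$, which is not a breakpoint, and $g:=\varphi'(\lambda^*)>0$. Every compact interval $X\ni\lambda^*$ satisfies*

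$$N(X)\le nt|X|. \tag{4}$$

*If moreover $t|X|\le1/4$, then*

$$V(X)\le \frac g3\qquad\text{and}\qquad \frac{V(X)}{g-V(X)}\le 2t|X|. \tag{5}$$

**Proof.** Let $\mu$ be the measure that places mass $|c_j|/W+1/n$ at $\varphi(z_j)$ for each $j$. Its total mass is at most $4$. Let $E_\varepsilon$ be the union of all bounded open intervals $Y$ with $\mu(Y)>8|Y|/\varepsilon$.

We bound its measure by the Hardy–Littlewood covering argument [11]. A compact subset of $E_\varepsilon$ is covered by finitely many of these intervals, and in a minimal subcover no point lies in three of them. Their total length is therefore at most $(\varepsilon/8)\cdot2\cdot4=\varepsilon$. Hence $|E_\varepsilon|\le\varepsilon$.

Let $r\notin E_\varepsilon$. Approximating from outside shows that $\mu(Y)\le8|Y|/\varepsilon$ for every compact interval $Y\ni r$. If $X$ contains a solution, the choice $Y=\varphi(X)$ gives

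$$\frac{V(X)}W+\frac{N(X)}n\le\frac{8|\varphi(X)|}{\varepsilon}. \tag{6}$$

Since $|\varphi(X)|\le W|X|$, this proves (4). Taking $X$ to be a point shows that no solution is a breakpoint. A flat piece has a breakpoint as an endpoint, so no solution lies on a flat piece. Thus $g>0$ and the solution is unique.

Finally, put $\tau=t|X|$. From (6) we get $V(X)\le t|\varphi(X)|\le\tau(g+V(X))$. Hence $V(X)\le g\tau/(1-\tau)$, which gives (5) when $\tau\le1/4$. □

## 3 Newton's method with single bounds

In this section each variable has exactly one finite bound, and (1) is feasible. We study the following method of [6].

**Algorithm 1 – Newton's method for single bounds**

1. If $f(\lambda_k)=0$, return $x(\lambda_k)$.
2. Let $\gamma=\varphi'_+(\lambda_k)$ if $f(\lambda_k)<0$, and $\gamma=\varphi'_-(\lambda_k)$ otherwise.
3. If $\gamma>0$, take the Newton step $\lambda_{k+1}=\lambda_k-f(\lambda_k)/\gamma$. Otherwise move to the nearest breakpoint in the direction of the solutions.
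4. Increase $k$ and return to Step 1.

By [6, Theorem 3.2], this method stops from every starting point. Its iterates are therefore distinct. Moreover, no piece supplies the slope $\gamma$ twice, because two iterates using the same piece would have the same successor.

Write $\varphi=P+Q$, where $P$ collects the convex terms and $Q$ the concave ones. Both are nondecreasing. A flat piece must lie to the left of all breakpoints of $P$ and to the right of all those of $Q$. So there is at most one flat piece, and at most one step has $\gamma=0$.

Call an iterate *left* if $f<0$ there and *right* if $f>0$. A step *crosses* if it joins a left and a right iterate. Let $p$ and $q$ be the one-sided derivatives of $P$ and $Q$ at an iterate, taken on the side used in Step 2. For iterates $y<y'$ we have

$$0\le p(y)\le P'\le p(y'),\qquad q(y)\ge Q'\ge q(y')\ge0\qquad\text{a.e. on }(y,y'). \tag{7}$$

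Replacing $f(\lambda)$ by $-f(-\lambda)$ exchanges left with right and $P$ with $Q$. We use this symmetry freely.

Part (i) of the next lemma follows the no-cycling argument of [6], and part (ii) adapts Radzik's inequality for convex functions [18]. Part (iii) rules out long near-cycles.

**Lemma 3.1**

*(i) The left iterates increase and the right iterates decrease.*

*(ii) If a Newton step joins two right iterates $y>y'$, then $f(y')\le p(y)(y-y')$ and $f(y')p(y')\le\frac14f(y)p(y)$.*

*(iii) Among six consecutive crossing steps, the last is at most half as long as the first.*

**Proof.** (i) Let $y$ be a left iterate and $\beta$ the latest right iterate before it. The step from $\beta$ was a Newton step that landed at or below $y$. Hence $f(\beta)\ge(p(\beta)+q(\beta))(\beta-y)$. If the step from $y$ passed $\beta$, we would also have $-f(y)>(p(y)+q(y))(\beta-y)$. Adding gives

$$f(\beta)-f(y)>(p(\beta)+q(y))(\beta-y),$$

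contrary to (7). So the right iterates decrease, and the left ones increase by symmetry.

(ii) By (7),

$$0<f(y')=\int_{y'}^{y}\big(p(y)+q(y)-\varphi'\big)\le(p(y)-p(y'))(y-y').$$

This proves the first inequality and shows that $p(y)>0$. Since $y-y'\le f(y)/p(y)$, we obtain $f(y')/f(y)+p(y')/p(y)\le1$. The product of these two ratios is thus at most $1/4$.

(iii) By symmetry, let the iterates be $\alpha_0,\beta_0,\alpha_1,\beta_1,\alpha_2,\beta_2,\alpha_3$, with the $\alpha_i$ on the left. For $i=0,1,2$, the Newton steps from $\beta_i$ and from $\alpha_i$ give

$$p(\beta_i)(\beta_i-\alpha_{i+1})\le f(\beta_i)\le\int_{\alpha_i}^{\beta_i}\big(P'-p(\alpha_i)\big). \tag{8}$$

In particular $p(\beta_0)>0$, and we may scale $f$ so that $p(\beta_0)=1$. Using $P'\le p(\beta_i)$ in (8), and then $p(\beta_i)\le1$, we find

$$p(\alpha_i)(\beta_i-\alpha_i)\le\alpha_{i+1}-\alpha_i. \tag{9}$$

Now take $i=0$ in (8). Bound $P'$ by $p(\alpha_1)$ up to $\alpha_1$, by $p(\alpha_2)$ up to $\alpha_2$, and by $1$ afterwards. This yields

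$$(1-p(\alpha_2))(\alpha_2-\alpha_1)\le p(\alpha_1)(\alpha_1-\alpha_0). \tag{10}$$

It follows that

$$(1-p(\alpha_2))(\beta_1-\alpha_1)\le\alpha_1-\alpha_0 .$$

Indeed, if $p(\alpha_1)>0$, combine (10) with (9) for $i=1$. If $p(\alpha_1)=0$, then (10) forces $p(\alpha_2)=1$.

Finally, (9) for $i=2$ and part (i) give

$$\beta_2-\alpha_3\le(1-p(\alpha_2))(\beta_2-\alpha_2)\le(1-p(\alpha_2))(\beta_1-\alpha_1)\le\alpha_1-\alpha_0 .$$

The intervals $[\alpha_0,\alpha_1]$ and $[\alpha_3,\beta_2]$ are disjoint and lie in $[\alpha_0,\beta_0]$. Hence $\beta_2-\alpha_3\le\frac12(\beta_0-\alpha_0)$. □

These facts give a global rate of convergence that does not involve $n$.

**Proposition 3.2** *Let $I$ be a compact interval of length $\Delta$ containing $\lambda_0$, all breakpoints and a solution. Let $0<h\le W\Delta$ and $\ell=1+\log(W\Delta/h)$. If $j$ of the first $k$ steps start or end at a point where $|f|<h$, then $k\le18\ell+6j+35$.*

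**Proof.** Call a step *ordinary* if it is a Newton step and both its ends lie in $I$ and satisfy $|f|\ge h$. A left or right iterate outside $I$ uses an unbounded piece, so there are at most two such iterates. Including the possible step with $\gamma=0$, at most $j+5$ of the $k$ steps are not ordinary.

The product $fp$ is nonincreasing along the right iterates. At the start of an ordinary step between right iterates it lies in $[h^2/\Delta,\,W^2\Delta]$, and the step reduces it by a factor of at least four, by Lemma 3.1(ii). Hence there are at most $\ell$ such steps. The same holds on the left.

The ordinary crossing steps therefore form at most $2\ell+j+6$ runs of consecutive steps. Split each run into blocks of six, leaving at most five steps over. The lengths of ordinary crossing steps are nonincreasing and lie in $[2h/W,\Delta]$. By Lemma 3.1(iii) there are at most $\ell$ blocks. Altogether

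$$k\le(j+5)+2\ell+6\ell+5(2\ell+j+6)=18\ell+6j+35.\qquad\square$$

**Theorem 3.3** *Suppose each variable has exactly one finite bound. Let $I$ be a compact interval of length $\Delta$ containing $\lambda_0$ and all breakpoints, and let $\varepsilon>0$. For all $r\in\varphi(I)$ outside a set of measure at most $2\varepsilon$, Algorithm 1 stops after*

$$\log\log n+O\big(1+\log^+(W\Delta/\varepsilon)\big)$$

*steps. If $r$ is random in $\varphi(I)$ with density at most $1/\sigma$, the expected number of steps is at most $\log\log n+O(1+\log^+(W\Delta/\sigma))$.*

**Proof.** Since $|\varphi(I)|\le W\Delta$, we may assume $\varepsilon\le W\Delta$. Exclude $E_\varepsilon$. Exclude also the image of the part of $I$ covered by pieces of slope less than $\varepsilon/\Delta$, which has measure at most $\varepsilon$. For the remaining $r$, Lemma 2.1 applies and $g\ge\varepsilon/\Delta$.

Put $h=\varepsilon^2/(48W\Delta)\le g/(6t)$. By Proposition 3.2, an iterate with $|f|<h$ appears within $O(1+\log(W\Delta/\varepsilon))$ steps. By (5), all slopes within distance $1/(4t)$ of $\lambda^*$ are at least $2g/3$. This iterate is therefore within $1/(4t)$ of $\lambda^*$.

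Let $X_k$ be the interval between $\lambda_k$ and $\lambda^*$, let $\bar\gamma$ be the mean slope on it, and put $\theta_k=2t|X_k|$. If $0<\theta_k\le1/2$, then (5) gives

$$|X_{k+1}|=|X_k|\frac{|\gamma-\bar\gamma|}{\gamma}\le|X_k|\frac{V(X_k)}{g-V(X_k)}\le2t|X_k|^2 .$$

Thus $\theta_{k+1}\le\theta_k^2$, and $\lceil\log\log n\rceil$ more steps bring $\theta_k$ down to at most $1/n$. By (4), $X_k$ then contains no breakpoint, so the next step is exact.

For the expectation, take $\varepsilon=2^{-j}\sigma$. The probability of exceeding the stated bound by $O(j)$ is at most $2^{1-j}$, and we sum over $j$. □

Proposition 3.2 also gives a bound that involves no randomness.

**Corollary 3.4** *Suppose (1) is feasible and each variable has exactly one finite bound. If all finite data and $\lambda_0$ are integers of absolute value at most $U\ge2$, Algorithm 1 stops in $O(\log(nU))$ steps.*

**Proof.** Distinct breakpoints differ by at least $U^{-2}$, and positive slopes are at least $1/U$. The breakpoints, the values of $f$ at them, and hence some solution all have absolute value at most $(nU)^{O(1)}$. So we can choose $I$ with $1\le W\Delta\le(nU)^{O(1)}$.

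Take $h=U^{-3}/2$. On a bounded piece of positive slope, $f$ rises by at least $2h$, and at most one piece is flat. Hence at most three pieces meet $\{|f|<h\}$. No piece is used twice, so at most four iterates, including the last, satisfy $|f|<h$. Apply Proposition 3.2 with $j\le7$. □

## 4 Newton's method with lower and upper bounds

With two bounds on a variable, Newton's method can cycle [6]. A bracket prevents cycling. However, if the iterates approach the solution from one side, the other end of the bracket stays fixed and many breakpoints must be scanned again and again. We therefore move both ends at once, using an upper and a lower bound on the slope, as in Moore's interval Newton method [15]. Representation (3) supplies these bounds in the same pass that evaluates $\varphi$.

A preliminary step evaluates $\varphi$ at the smallest and largest breakpoints. If $r$ is not between the two values, or there are no breakpoints, one linear equation solves (2) or proves infeasibility. Otherwise these two points form the initial bracket $[\alpha_0,\beta_0]$. Any other interval known to contain a solution may be used instead.

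The method stores $Z_k=\{j:\alpha_k<z_j<\beta_k\}$. Terms of (3) with $z_j\le\alpha_k$ are absorbed into $A$ and $B$, and those with $z_j\ge\beta_k$ are dropped. An evaluation within the bracket then costs $O(1+|Z_k|)$.

**Algorithm 2 – Interval Newton method, started with $k=0$**

1. If $Z_k=\emptyset$, solve the affine equation $f(\lambda)=0$ on $[\alpha_k,\beta_k]$ and return $x(\lambda)$.
2. If $|Z_k|>2n\,2^{-k/2}$, let $\lambda_k$ be the lower median of $(z_j)_{j\in Z_k}$. Otherwise let $\lambda_k=(\alpha_k+\beta_k)/2$.
3. If $f(\lambda_k)=0$, return $x(\lambda_k)$.
4. If $f(\lambda_k)<0$, let $S=\{j\in Z_k:z_j>\lambda_k\}$ and set
$$\gamma^\pm=\varphi'_+(\lambda_k)\pm\sum_{j\in S}(\pm c_j)_+,$$
$$\alpha_{k+1}=\lambda_k-\frac{f(\lambda_k)}{\gamma^+},\qquad\beta_{k+1}=\min\Big\{\beta_k,\ \lambda_k-\frac{f(\lambda_k)}{\gamma^-}\Big\}.$$
If $\gamma^-\le0$, take $\beta_{k+1}=\beta_k$ instead.
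5. If $f(\lambda_k)>0$, let $S=\{j\in Z_k:z_j<\lambda_k\}$ and set
$$\gamma^\pm=\varphi'_-(\lambda_k)\pm\sum_{j\in S}(\mp c_j)_+,$$
$$\beta_{k+1}=\lambda_k-\frac{f(\lambda_k)}{\gamma^+},\qquad\alpha_{k+1}=\max\Big\{\alpha_k,\ \lambda_k-\frac{f(\lambda_k)}{\gamma^-}\Big\}.$$
If $\gamma^-\le0$, take $\alpha_{k+1}=\alpha_k$ instead.
6. Form $Z_{k+1}$, update $A$ and $B$, increase $k$ and return to Step 1.

An *iteration* is the processing of one point $\lambda_k$. The method needs no knowledge of $\varepsilon$, $\sigma$ or $K$.

**Theorem 4.1** *Algorithm 2 solves (1). Let $\Delta$ be an upper bound on $\beta_0-\alpha_0$.*

*(a) On every instance it stops after at most $2\log n+4$ iterations and $O(n)$ arithmetic operations and comparisons.*

*(b) For every $\varepsilon>0$ and every $r$ outside the set $E_\varepsilon$ of Lemma 2.1, the number of iterations is at most*

$$\lceil\log\log n\rceil+2\big\lceil\log^+(32W\Delta/\varepsilon)\big\rceil .$$

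*(c) If the other data and $\Delta$ are fixed and $r$ has density at most $1/\sigma$, the expected number of iterations is at most $\log\log n+2\log^+K+17$, where $K=W\Delta/\sigma$.*

**Proof.** Consider Step 4; Step 5 is symmetric. All slopes on $(\lambda_k,\beta_k)$ lie in $[\gamma^-,\gamma^+]$. Thus any solution $\lambda^*$ in the bracket satisfies

$$-f(\lambda_k)=\bar\gamma(\lambda^*-\lambda_k)\qquad\text{for some positive }\bar\gamma\in[\gamma^-,\gamma^+].$$

It follows that $\gamma^+>0$ and that $\lambda^*\in[\alpha_{k+1},\beta_{k+1}]\subset(\lambda_k,\beta_k]$. This proves correctness. It also shows that a median iteration at least halves $|Z_k|$, and a midpoint iteration at least halves the bracket.

(a) We claim that $|Z_k|\le2n\,2^{-(k-1)/2}$, which is true for $k=0$. If iteration $k$ uses the midpoint, then $|Z_{k+1}|\le|Z_k|\le2n\,2^{-k/2}$. If it uses the median, then

$$|Z_{k+1}|\le|Z_k|/2\le2n\,2^{-(k+1)/2}.$$

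This proves the claim. It also shows that two median iterations never occur in a row.

Consequently $Z_k$ is empty once $k>2\log n+3$. With linear-time selection [2], iteration $k$ costs $O(1+|Z_k|)$, and these costs sum to $O(n)$.

(b) Let $X_k=[\alpha_k,\beta_k]$, $\theta_k=2t|X_k|$ and $k_0=2\lceil\log^+(32W\Delta/\varepsilon)\rceil$. At least half of the first $k_0$ iterations use the midpoint. Hence $|X_{k_0}|\le\varepsilon/(32W)=1/(4t)$, that is, $\theta_{k_0}\le1/2$.

Suppose $\theta_k\le1/2$. We have $g\in[\gamma^-,\gamma^+]$ and $\gamma^+-\gamma^-\le V(X_k)$. By (5), $\gamma^-\ge g-V(X_k)>0$. Also $|f(\lambda_k)|\le\gamma^+|X_k|$. Therefore

$$|X_{k+1}|\le\frac{|f(\lambda_k)|}{\gamma^+}\cdot\frac{\gamma^+-\gamma^-}{\gamma^-}\le|X_k|\frac{V(X_k)}{g-V(X_k)}\le2t|X_k|^2 .$$

Thus $\theta_{k+1}\le\theta_k^2$, whichever point was chosen in Step 2. After $\lceil\log\log n\rceil$ further iterations we have $\theta_k\le1/n$. Then (4) gives $|Z_k|\le n\theta_k/2<1$, and the method stops.

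(c) Let $T$ be the number of iterations and $T_0=\lceil\log\log n\rceil+2\lceil\log^+(32K)\rceil$. Part (b) with $\varepsilon=2^{-j}\sigma$ gives $\Pr(T>T_0+2j)\le2^{-j}$ for every integer $j\ge0$. Hence

$$\mathbb E\,T\le T_0+4\le\log\log n+2\log^+K+17.\qquad\square$$

**Remark.** Suppose all bounds are finite and $r$ is uniform over its feasible range, so that $\sigma=\sum_i|b_i|(u_i-l_i)$. Then $K=O(1)$ whenever the data are bounded and $|b_i|$, $d_i$ and the average of $u_i-l_i$ are bounded away from zero. These conditions hold with high probability in the uncorrelated, weakly correlated and correlated classes of [6]. Independence of the coordinates plays no role in the bound.

For a simplex of radius near one, $W=n$ and $K$ can be of order $n$. A short search over ranks removes this dependence.

**Corollary 4.2** *Let $a\in\mathbb R^n$ be arbitrary and let $r$ be uniform on $[\rho,2\rho]$, where $\rho>0$. A deterministic method projects $a$ onto $\{x\ge0:\sum_ix_i=r\}$ in $O(n)$ operations for every $r$, using an expected $O(1+\log\log n)$ evaluations of $\varphi$.*

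**Proof.** Here $\varphi(\lambda)=\sum_j(\lambda-z_j)_+$ with $z=-a$. Let $s=\lceil\log n\rceil$. For $0\le i\le s$, put $k_i=\lceil n2^{-i}\rceil$ and let $y_i$ be the $k_i$-th smallest breakpoint. If $\varphi(y_0)\le r$, a linear equation gives the solution. Otherwise, since $\varphi(y_s)=0$, some $i<s$ satisfies $\varphi(y_{i+1})\le r<\varphi(y_i)$.

Find this $i$ by testing the indices $1,2,4,\dots$, capped at $s$, and then bisecting between the last two. This takes $O(1+\log\log n)$ tests. Whenever a test at $i$ gives $\varphi(y_i)>r$, retain only the $k_i$ smallest breakpoints. The doubling phase costs $O(n+\sum_jk_{2^j})=O(n)$. Bisection between $2^j$ and $2^{j+1}$ costs $O(jk_{2^j})=O(n)$.

Now run Algorithm 2 on the $k_i$ retained variables, with the bracket $[y_{i+1},\,y_{i+1}+r/k_{i+1}]$. It contains the solution because the slope beyond $y_{i+1}$ is at least $k_{i+1}$. For this reduced instance, $W\Delta=rk_i/k_{i+1}\le4\rho$.

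Only $s$ reduced instances are possible. With $\varepsilon=2^{-j}\rho/s$, the union of their exceptional sets has probability at most $2^{-j}$. Outside it, Theorem 4.1(b) gives $O(1+\log\log n+j)$ iterations. Summing the tail proves the claim. □

## 5 Optimality of the iteration bound

Write $\varphi=A+B\lambda+\varphi^+-\varphi^-$, where $\varphi^\pm(\lambda)=\sum_j(\pm c_j)_+(\lambda-z_j)_+$. A *$\kappa$-point method* is given $n,r,W,A,B$, all breakpoints and the signs of the $c_j$, but not their sizes. In each round it chooses at most $\kappa$ points and learns the values and one-sided derivatives of $\varphi^+$ and $\varphi^-$ there. It may be randomized and may compute freely, and it must output an exact solution.

The model includes Newton's method, the secant method and median search. Algorithm 2 is a $3$-point method, with two extra rounds for its preliminary and final steps. Methods that inspect individual weights are not covered.

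In this section all bounds are finite and $r$ is uniform over its feasible range, whose length is $\sigma$. A variable with any prescribed weight $w>0$ and breakpoints $z<z'$ is obtained from $b_i=1$, $d_i=1/w$, $a_i=-z$, $l_i=0$, $u_i=w(z'-z)$.

**Theorem 5.1** *Fix $n$ and a $\kappa$-point method.*

*(a) For each $\delta\in(0,1)$ there is an instance with $K=4/3$ on which, with probability at least $1-\delta$, the method uses at least $\log\log n-\log\log(2\kappa/\delta)-O(1)$ rounds.*

*(b) For each integer $s\ge1$ with $4^s\le n$ there is an instance with $K=4^s$ on which the expected number of rounds is at least $\frac12\big(s/(\log\kappa+4)-1\big)$.*

**Proof.** We draw the weights at random and fix the method's random choices. Averaging then yields a single instance. We regard the output as a point queried in one extra round.

(a) Round $\kappa$ up to a power of two, and choose a power of two $\eta\in(\delta/20,\delta/10]$. Put

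$$\eta_k=2^{-k}\eta,\qquad h_1=1,\qquad h_{k+1}=\eta_k^4h_k^2/\kappa .$$

Let $M$ be the largest power of two not exceeding $n-1$, and let $T$ be the largest $k$ with $\eta_kh_k\ge1/M$, or $0$ if there is none. The recursion gives $\log(1/(\eta_kh_k))=O(2^k\log(2\kappa/\delta))$. Hence $T\ge\log\log n-\log\log(2\kappa/\delta)-O(1)$.

Divide $[0,1]$ into *cells of level $k$*, of length $h_k$, and put $z_j=(j-\frac12)/M$ for $1\le j\le M$. For a cell $C$ of level $k\le T$, let $\chi_C$ equal $1$ on its two outer quarters, $-1$ on its two inner quarters, and $0$ outside $C$. Define

$$\psi_C(\lambda)=\frac1M\sum_j\chi_C(z_j)(\lambda-z_j)_+ .$$

Since $\sum_j\chi_C(z_j)=\sum_j\chi_C(z_j)z_j=0$, the function $\psi_C$ and its one-sided derivatives vanish off the interior of $C$. It is symmetric about the centre of $C$ and nondecreasing on the first half. At distance $\eta_kh_k$ from an endpoint it equals $\eta_k^2h_k^2/2$, because that distance is a multiple of $1/M$.

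For each such cell, draw $\xi_C$ independently and uniformly from $[-\eta_k,\eta_k]$. Variable $j\le M$ has breakpoints $z_j,1$ and the positive weight $(1+\sum_C\xi_C\chi_C(z_j))/M$. The other $n-M$ variables have breakpoints $0,1$ and total weight $1$. On $[0,1]$,

$$\varphi(\lambda)=\lambda+\frac1M\sum_j(\lambda-z_j)_++\sum_C\xi_C\psi_C(\lambda).$$

The slopes there lie in $[1,2]$, and $W=2$, $\Delta=1$, $\sigma=3/2$. The answers at a point depend on $\xi_C$ only if the point is interior to $C$.

Let $C_k$ be the cell of level $k$ containing $\lambda^*$, which almost surely lies in its interior. This cell is determined by $r$ and the coefficients of levels below $k$. Let $G_k$ be the event that no point of the first $k-1$ rounds is interior to $C_k$. Then $G_1$ always holds, and on $G_{T+1}$ the method uses at least $T$ rounds.

On $G_k\setminus G_{k+1}$, some point $y$ of round $k$ is interior to $C_{k+1}$. Thus $|y-\lambda^*|\le h_{k+1}$ and $|\varphi(y)-r|\le2h_{k+1}$. There are two cases.

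If $y$ is within $\eta_kh_k$ of an endpoint of $C_k$, then $\lambda^*$ is within $2\eta_kh_k$ of that endpoint. Given the weights, $\lambda^*$ has density at most $4/3$. So this case has probability at most $6\eta_k$.

Otherwise $\psi_{C_k}(y)\ge\eta_k^2h_k^2/2$. Condition on $r$ and on all coefficients except $\xi=\xi_{C_k}$. The event $G_k$ does not depend on $\xi$, and on $G_k$ neither do the points of round $k$. For each of these points that falls in the present case, $|\varphi(y)-r|\le2h_{k+1}$ confines $\xi$ to an interval of length at most

$$\frac{8h_{k+1}}{\eta_k^2h_k^2}=\frac{8\eta_k^2}{\kappa}.$$

Summing over the $\kappa$ points, this case has probability at most $4\eta_k$.

Hence $G_{T+1}$ fails with probability at most $10\sum_k\eta_k\le\delta$.

(b) Take a complete binary tree of depth $s$ and give its root the cell $[0,1]$. Each internal node tosses a fair coin and gives its children, in left-to-right order, either the two outer or the two inner closed quarters of its cell. Let $F$ be the distribution function that spreads mass $2^{-s}$ uniformly on each leaf cell. With $\zeta=2^{-s}/4$, set

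$$\varphi(\lambda)=(1-\zeta)F(\lambda)+\zeta\lambda\qquad(0\le\lambda\le1).$$

This is realized by one variable of positive weight on each interval $[(j-1)4^{-s},j4^{-s}]$. Split the first variable into equal copies to obtain $n$ variables. Then $W=4^s$ and $\Delta=\sigma=1$.

The mass in a node's cell and its barycentre do not depend on the coins at or below that node. So neither do the answers at any point outside the cell.

With probability $1/2$, $r$ is farther than $\zeta$ from every multiple of $2^{-s}$. Since $|\varphi-F|\le\zeta$, the solution then lies in the leaf addressed by the first $s$ binary digits of $r$. Fix such an $r$ and all coins off the path to this leaf. Let $C_0\supset\dots\supset C_s$ be the cells on the path.

Let $H_k$ count the cells among $C_0,\dots,C_{s-1}$ that contain a point of the first $k$ rounds. These rounds depend only on the first $H_k$ coins on the path, so the later coins remain independent and fair. Given this history, each cell $C_{H_k+i}$ is uniform among $2^i$ cells with disjoint interiors. It therefore contains a point of the next round with probability at most $2\kappa2^{-i}$. The conditional expectation of $H_{k+1}-H_k$ is at most

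$$\sum_{i\ge0}\min\{1,2\kappa2^{-i}\}\le\log\kappa+4 .$$

After the extra round for the output, $H_k=s$. By optional stopping, the expected number of rounds for this $r$ is at least $s/(\log\kappa+4)-1$. □

Theorems 4.1 and 5.1 together determine the complexity in this model. Fix $\kappa\ge3$, let $K\ge4$, and let $n$ be large. Over instances with finite bounds and condition number at most $K$, the best guarantee on the expected number of rounds, with $r$ uniform, is

$$\Theta\big(\min\{\log n,\ \log K+\log\log n\}\big).$$

For fixed $K$ it is $(1+o(1))\log\log n$, as one sees by taking $\delta=1/\log\log n$. Algorithm 2 attains both.

## 6 Related work

The closest work is [6], which supplies Algorithm 1 and the finite termination used in Section 3. Our general bound is for Algorithm 2, and we do not claim it for the Newton–secant method of [6]. We have not run numerical experiments and make no claim about practical running times.

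The $O(n)$ operation count, the use of medians and the aggregation of resolved terms come from breakpoint search [4, 5, 12, 17]. With exact medians and distinct breakpoints, that approach needs $\log m-O(1)$ iterations unless a median happens to solve the equation. Variable fixing [1, 13] and the dynamic-threshold methods [7, 14] have quadratic worst cases. Davis, Hager and Hungerford [10] combine Newton-type bracketing with a heap search. Dai and Chen [8] give average-case analyses of simplex projection with independent random coordinates. We know of no earlier doubly logarithmic bound for (1) in which the coordinates are arbitrary.

The two-sided update in Algorithm 2 is due to Moore [15], and safeguarding a fast iteration by bisection is classical [3]. When $\varphi$ is convex, bounds like Proposition 3.2 and Corollary 3.4 follow from Radzik's analysis [18]. The new case is a sum of convex and concave terms, where the iterates may cross the solution repeatedly. Liu, Xie and Yang [14] prove a related restriction for their own method: with bounded weight ratios, a linear number of passes, each deleting few variables, requires extremely small gaps in the data.

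Doubly logarithmic averages, with matching lower bounds, are known for searching a random ordered table [20] and for finding a zero of a smooth function drawn from a Wiener-type measure [16]. In both settings the function being searched is random. Our upper bounds are instead a smoothed analysis in the sense of Spielman and Teng [19] in which only one scalar is perturbed. The function $\varphi$ is arbitrary and nonsmooth, and the regularity that Newton's method needs comes from Lemma 2.1.
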